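# On the number of response regions of deep networks with prescribed weights

Claude

*Autonomous unpublished manuscript*

## Abstract

For a rectifier network with one hidden layer, Zaslavsky's theorem reads the number of response regions off the weights. Maximized over the biases, it is the number of linearly independent sets of weight vectors. This paper proves a counterpart for networks of any depth. Call a set $T$ of hidden units *full-rank* if their weight vectors remain linearly independent when all other hidden units are deleted, and let $\Lambda_W(t)=\sum_T t^{|T|}$ count these sets. For every weight matrix $W$, the maximal number of regions, over all biases and all piecewise linear activations with $r$ kinks, is at most $\Lambda_W(Cr)$. For $r\ge3$ it is at least $\Lambda_W(r-2)$. The constant $C$ is absolute, and the weights may be shared, pruned, structured or trained. The proof shows that, at this precision, low rank and sparsity are the only properties of the weights that limit the number of regions. We obtain two further laws of the same form. The number of inputs that can share an output is governed by the monomials of the Jacobian determinant, and the number of equilibria of a recurrent network by the nonzero principal minors of its weight matrix.

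## 1 Introduction

Pascanu, Montúfar and Bengio (2013) proposed to measure the flexibility of a piecewise linear network by its number of response regions. For one hidden layer they could rely on the theory of hyperplane arrangements. For $k$ layers of width $n$ on $n_0$ inputs they constructed a network with order $n^{n_0+k-1}$ regions. They closed by pointing to constrained models, such as those with shared weights, and to data that occupy only a few input directions. Both topics lead to one question: how does the number of regions depend on the weights?

For unconstrained layers the order of growth is known. With $n_0$ and $k$ fixed it is $n^{n_0k}$ (Montúfar et al., 2014; Raghu et al., 2017). The upper bound was refined by following the dimension of the image of each region (Montúfar, 2017; Serra et al., 2018; Hinz and van de Geer, 2019), which also allows one to use the ranks of the layers. There are bounds for skip connections (Mehrabi et al., 2018), convolutions (Xiong et al., 2020), units that never switch (Serra and Ramalingam, 2020) and random pruning (Cai et al., 2023). Exact counting is computationally hard (Stargalla et al., 2025).

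These upper bounds proceed one layer at a time, and for particular weights they can be far from the truth. Suppose that each layer after the first is permutation equivariant, with matrix $\lambda I+\mu\mathbf 1\mathbf 1^\top$ (Zaheer et al., 2017). Such a matrix is typically invertible and has no zero entry. Hence no bound that uses only the widths, the graph of connections and the ranks of the layers can go below order $n^{n_0k}$. We will see that there are only $O(n^{n_0+k-1})$ regions.

Our main result is a pair of bounds that holds for each weight matrix $W$ separately. If $\mathcal R_r(W)$ is the maximal number of regions with activations that have $r$ kinks, then

$$\Lambda_W(r-2)\;\le\;\mathcal R_r(W)\;\le\;\Lambda_W(Cr).$$

The upper bound holds for all $r\ge1$, so it covers rectifiers, and the lower bound holds for $r\ge3$. The constant does not depend on the input dimension, the depth or the width. We know of no earlier bound for deep networks that is tight in this sense for every weight matrix.

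The lower bound uses activations that vanish outside a narrow window, which let each full-rank set be switched on by itself. Most of the work lies in the upper bound. We show that a matrix with few full-rank sets splits, over a sequence of scales, into a part of low rank and a sparse part. We then use the splitting to give each region a short description.

Several tools are borrowed. Splittings into low-rank and sparse parts are the subject of matrix rigidity (Valiant, 1977), and our uncrossing argument follows the theory of principal partitions (Fujishige, 2009). Describing a cell by the constraints that are tight at its point of least norm is a standard device of sample compression (Littlestone and Warmuth, 1986). To count full-rank sets we adapt the capacity method of Gurvits (2008), as developed by Anari and Oveis Gharan (2017), Straszak and Vishnoi (2017) and Anari et al. (2021).

Section 2 contains definitions and basic lemmas, and Section 3 recalls the shallow case. Section 4 proves the main result, Theorem 1. Section 5 applies it to special classes of models, and Section 6 discusses its limits. One proof is deferred to Appendix A.

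## 2 Preliminaries

We write $W_{A,B}$ for the submatrix with rows $A$ and columns $B$, and $e_u$ for the coordinate vectors. For a vector $y$ we put $y(B)=\sum_{u\in B}y_u$ and $y^B=\prod_{u\in B}y_u$. The empty matrix counts as invertible.

**Definition 1.** A *network* has a set $X$ of $n_0$ inputs, a set $U$ of hidden units, and a weight matrix $W\in\mathbb R^{U\times V}$ with rows $w_v$, where $V=X\cup U$. Each unit has a bias $b_v$ and a continuous piecewise linear activation $\phi_v$ with at most $r$ *kinks*, that is, points where the slope changes. A *state* is a vector $h\in\mathbb R^V$ with

$$h_v=\phi_v(g_v),\qquad g_v=w_v\cdot h+b_v\qquad(v\in U).$$

A state is *regular* if no $g_v$ is a kink of $\phi_v$ and the vectors $e_v-\phi_v'(g_v)w_v$ are linearly independent. Its *pattern* lists, for each $v$, the piece of $\phi_v$ that contains $g_v$. We denote by $\mathcal R_r(W)$ the maximal number of patterns of regular states, over all biases and activations.

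A regular state solves a system of independent linear equations and strict inequalities. Its pattern therefore survives when we perturb the biases or add small constants to the activations.

A network is *feedforward* if the units can be ordered so that each depends only on the inputs and on earlier units. Each input $x$ then determines one state $h(x)$, and the independence condition is automatic. The *response regions* are the maximal connected open sets on which $x\mapsto h(x)$ is affine. Fixed linear operations are multiplied into $W$. These include average pooling, identity skip connections and the restriction of the input to a subspace.

**Definition 2.** A set $T\subseteq U$ is *full-rank* if $W_{T,X\cup T}$ has rank $|T|$. We put

$$\Lambda_W(t)=\sum_{T\text{ full-rank}}t^{|T|}.$$

**Lemma 1.** *For a feedforward network, $\mathcal R_r(W)$ is the maximal number of response regions. It also bounds the number of regions of linearity of any linear output of the network.*

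*Proof.* Assign each kink to the piece on its left. The inputs with a given pattern then form a convex set on which $h$ is affine. Every region of $h$, or of a linear output, contains the nonempty interior of one of these sets. Choose a point in each set. If there are $N$ units, lower the $i$-th bias by $\delta^{N+1-i}$. For small $\delta$ this change dominates the effect of the earlier ones, so all chosen points become regular and keep their patterns.

Conversely, each $g_v$ is affine on a response region. It cannot cross a kink there, because $h_v$ is affine too. So regular states with different patterns lie in different regions. ∎

**Lemma 2.** *In a feedforward network, a full-rank set is covered by at most $n_0$ directed paths. In particular, it has at most $n_0k$ elements if the depth is $k$.*

*Proof.* A nonzero term of a nonzero maximal minor of $W_{T,X\cup T}$ assigns distinct predecessors in $X\cup T$ to the units of $T$. Following predecessors leads back to distinct inputs. ∎

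We use two published results on a finite family of vectors indexed by a set $V$.

**Fact 1** (Anari et al., 2021; see also Brändén and Huh, 2020, Theorems 2.30 and 3.10). *Let $F(z)=\sum_Bz^B$, summed over the maximal independent subfamilies. Then $F$ is log-concave on the nonnegative orthant. So is every polynomial obtained from $F$ by repeated differentiation in directions with nonnegative coordinates.*

**Fact 2** (Edmonds, 1970). *Let $\mathcal P$ be the convex hull of the indicator vectors of the independent subfamilies, and let $z\ge0$. Every coordinatewise maximal element $q$ of $\{q\in\mathcal P:q\le z\}$ satisfies*

$$q(V)=\min_{P\subseteq V}\big(\operatorname{rk}(V\setminus P)+z(P)\big).$$

**Lemma 3.** *Let $F(z)=\sum_Sc_Sz^S$ have nonnegative coefficients and be log-concave on the nonnegative orthant. Let $S$ be a random set with $c_S>0$, and put $f_v=\Pr[v\in S]$. Then for $z>0$,*

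$$\log F(z)\ge\mathbb E\log c_S+\sum_vf_v\log(z_v/f_v).$$

*Proof.* Consider the random point with coordinates $z_v/f_v$ on $S$ and $0$ elsewhere. Its mean is at most $z$, and the value of $F$ there is at least $c_S\prod_{v\in S}z_v/f_v$. Apply Jensen's inequality. ∎

## 3 One hidden layer

With one hidden layer, a set of units is full-rank exactly when its weight vectors are independent. The following statement is classical.

**Proposition 1.** *For a network with one hidden layer, $\mathcal R_r(W)=\Lambda_W(r)$.*

*Proof.* Each unit with $w_v\ne0$ contributes up to $r$ parallel hyperplanes. Adding kinks and perturbing the biases loses no region, so we may take $r$ kinks per unit and generic biases.

The number of regions of an arrangement is $\sum_{\mathcal B}(-1)^{|\mathcal B|-\operatorname{rk}\mathcal B}$, summed over the subfamilies $\mathcal B$ that have a common point (Zaslavsky, 1975; see Stanley, 2007). For generic biases these are the subfamilies with independent normals, and there are $\Lambda_W(r)$ of them. ∎

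## 4 Multiple hidden layers

In this section $W$ is arbitrary and need not be feedforward. We prove four propositions and then combine them. The first is the lower bound.

**Proposition 2.** *For $r\ge3$ we have $\mathcal R_r(W)\ge\Lambda_W(r-2)$.*

*Proof.* For each full-rank $T$, fix $B\subseteq X\cup T$ with $W_{T,B}$ invertible. Let $h^T$ be the vector that is $0$ on $U\setminus T$, is $1$ on $(X\cup T)\setminus B$, and satisfies $g_v=0$ for all $v\in T$. Its restriction to $B$ is an invertible affine function of $(b_v)_{v\in T}$ and does not depend on the other biases. So for generic biases and all $T$,

$$h^T_v\ne0\quad(v\in T),\qquad g_v(h^T)\ne0\quad(v\in U\setminus T).$$

Take $M$ larger than all $|h^T_v|$. Let $\zeta$ vanish outside $[0,r-1]$ and interpolate linearly the values $0,M,-M,\dots,\pm M,0$ at $0,1,\dots,r-1$. It has $r$ kinks. For $0<|a|<M$, the values $a$ and $-a$ have $2(r-2)$ preimages together.

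Choose independent uniform signs $s_v$. Consider the pairs that consist of a full-rank set $T$ and, for each $v\in T$, a piece on which $s_v\zeta$ takes the value $h_v^T$. Their expected number is $\Lambda_W(r-2)$. Fix signs that give at least this many, and put $\phi_v(g)=s_v\zeta(g/\varepsilon)$.

For such a pair, let $\lambda_v$ be the affine inverse of the chosen piece. Solve the equations $g_v(h)=\varepsilon\lambda_v(h_v)$, $v\in T$, for the coordinates in $B$, keeping the other coordinates of $h^T$. The solution tends to $h^T$ as $\varepsilon\to0$. So for small $\varepsilon$, the units of $T$ lie inside their chosen pieces and the other units lie where $\phi_v$ vanishes. The solution is therefore a state.

It is regular, because the vectors $e_v$ for $v\in U\setminus T$ and $w_v-\varepsilon\lambda_v'e_v$ for $v\in T$ are independent for small $\varepsilon$. Different pairs give different patterns. ∎

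The upper bound passes through the following structure.

**Definition 3.** A *decomposition* of $W$ consists of three things.

1. Integer *levels* $m_v\ge1$ for $v\in U$. We put $U_j=\{v:m_v\ge j\}$.
2. *Pools* $U=P_0\supseteq P_1\supseteq P_2\supseteq\cdots$ with $P_j\subseteq U_{j+1}$.
3. A splitting $W=L+E$, where the input columns of $E$ vanish and

$$\sum_{u:\,E_{vu}\ne0}2^{m_v-m_u}\le\frac1{32r}\qquad(v\in U).\tag{1}$$

Its *cost* is

$$\sum_{j\ge1}d_j+32r\,\Sigma,\qquad\text{where}\quad d_j=\operatorname{rk}L_{U_j,V\setminus P_j},\quad\Sigma=\sum_{j\ge0}\sum_{u\in P_j}2^{j-m_u}.$$

We write $\operatorname{cost}_r(W)$ for the infimum over all decompositions.

Thus $E$ is sparse, and at scale $j$ the matrix $L$ has low rank outside a light set of columns.

**Example 1.** Take $r=1$ and $k$ layers of width $n\ge2$, and put $s=\lceil\log_2n\rceil$.

For arbitrary layers, let $E=0$ and give layer $l$ the level $(k-l+1)s$. For $j\ge1$, let $P_j$ consist of all layers in $U_j$ except the last. Then $d_j\le n_0$, and the cost is at most $n_0ks+64k$.

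For the equivariant layers of the introduction, let $E$ consist of the blocks $\lambda I$. Give layer $l$ the level $s+5(k-l+1)$, and let $P_1=\emptyset$. Then $d_j\le n_0+k-1$, and the cost is at most $(n_0+k-1)(s+5k)+2$.

**Proposition 3.** $\mathcal R_r(W)\le2^{\operatorname{cost}_r(W)}$.

*Proof.* Fix a decomposition, biases and activations. Perturb the biases generically, and add small generic constants $c_v$ to the activations. No pattern of a regular state is lost.

*Step 1: an auxiliary network.* For $\xi\in\mathbb R^V$ define

$$\hat g_v(\xi)=\sum_{u\in V}L_{vu}\xi_u+\sum_{u\in U}E_{vu}\hat h_u(\xi)+b_v,\qquad\hat h_v=\phi_v(\hat g_v).$$

By (1), $E_{vu}\neq0$ implies $m_u>m_v$. So this is a feedforward network with input $\xi$. If $\xi$ is a state of the original network, induction shows that $\hat g_v(\xi)=g_v$ and $\hat h_v(\xi)=\xi_v$ for all $v$.

For $K\subseteq U$, let $\overline K$ consist of $K$ and all units that are ancestors of its members in the auxiliary network. Iterating (1) gives

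$$\sum_{u\in\overline{\{v\}},\ u\ne v}2^{-m_u}\le\frac{2^{-m_v}}{16r}.\tag{2}$$

*Step 2: the record of a pattern.* Fix the pattern $\sigma$ of a regular state. Starting from $K_1=U$ and $S_0=\emptyset$, we define points $\xi^j$ and sets $S_j\subseteq K_j$ for $j\ge1$. Let $Q_j$ be the set of all $\xi$ such that

- $\hat g_v(\xi)$ lies in the closure of the piece $\sigma_v$ for $v\in K_j$;
- $\hat h_u(\xi)=\xi_u$ for $u\in P_j$;
- $\hat g_v(\xi)=\hat g_v(\xi^{j-1})$ for $v\in S_{j-1}\cap U_j$.

Let $\xi^j$ be the point of least Euclidean norm in $Q_j$. Put

$$S_j=\{v\in K_j:\hat g_v(\xi^j)\text{ is a kink of }\phi_v\},\qquad K_{j+1}=\overline{S_j\cup P_j}\cap U_{j+1}.$$

By induction, $K_j=\overline{K_j}\subseteq U_j$, the set $K_j$ contains $P_{j-1}$ and $S_{j-1}\cap U_j$, and $K_{j+1}\subseteq K_j$. In the definition of $Q_j$ we may therefore replace each activation by the affine function that $\sigma$ selects. Hence $Q_j$ is a closed convex polyhedron. It is nonempty, since $Q_1$ contains the given state and $Q_{j+1}$ contains $\xi^j$.

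Once a unit $v$ enters one of the sets $S_j$, it stays at the same kink until $j=m_v$. So it belongs to $S_j$ exactly for $i<j\le m_v$, with some $i\ge0$. The *mark* of $v$ consists of $v$, the index $i$, the kink, and the side of the kink on which $\sigma_v$ lies. The *record* of $\sigma$ is the set of these marks.

*Step 3: the record determines the pattern.* The record gives all sets $S_j$ and the restriction of $\sigma$ to them. We recover $\sigma$ on $K_j$ by downward induction, starting from a large $j$ with $K_j=\emptyset$.

Suppose that $\sigma$ is known on $K_{j+1}$. Then it is known on $\overline{S_j\cup P_j}=K_{j+1}\cup S_j$. Using the affine functions that it selects, we can write down the linear equations

$$\hat g_v(\xi)=\text{the marked kink}\quad(v\in S_j),\qquad\hat h_u(\xi)=\xi_u\quad(u\in P_j).$$

All other constraints of $Q_j$ are strict inequalities at $\xi^j$. So $\xi^j$ minimizes the norm on this affine subspace locally, and hence globally. This determines $\xi^j$. Evaluating the auxiliary network at $\xi^j$ now gives $\sigma$ on $K_j\setminus S_j$.

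*Step 4: $|S_j|\le d_j$.* Regard $(\hat h_v)_{v\in K_j}$ and $(\xi_u)_{u\notin P_j}$ as unknowns, and substitute $\hat h_u$ for $\xi_u$ when $u\in P_j$. At $\xi^j$ these unknowns satisfy $|K_j|+|S_j|$ linear equations. There is one equation $\hat h_v=\phi_v(\hat g_v)$, on the piece $\sigma_v$, for each $v\in K_j$. There is one equation placing $\hat g_v$ at a kink for each $v\in S_j$.

The coefficient matrix has rank at most $|K_j|+d_j$. The right-hand side is a surjective affine function of $(b,c)$. Only finitely many such systems can occur, so for generic $(b,c)$ those with dependent rows have no solution. Hence $|S_j|\le d_j$.

*Step 5: counting records.* Give a mark on $v$ with index $i$ the weight $2^{i-m_v}$, and give a record the product of the weights of its marks. By Step 4, every record has weight

$$2^{-\sum_j|S_j|}\ge2^{-\sum_jd_j}.$$

It remains to show that the total weight of all records is at most $2^{32r\Sigma}$.

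We arrange each record into a forest. A mark on $u$ with index $i$ has $u\in\overline{S_i\cup P_i}\setminus S_i$. If $u\in\overline{P_i}$, make the mark a root. Otherwise $u$ is a proper ancestor of some $v\in S_i$, so that $i\le m_v$, and we attach the mark to the mark of $v$.

There are at most $2r$ choices of a kink and a side. By (2), all marks that can be attached to a mark on $v$ have total weight at most

$$2r\cdot2^{m_v+1}\cdot\frac{2^{-m_v}}{16r}=\frac14.$$

Let $Z_v$ be the total weight of the forests that can hang from a mark on $v$. Downward induction on $m_v$ and the inequality $1+a\le e^a$ give $Z_v\le\exp(e/4)\le e$.

Again by (2), the possible roots have total weight at most $4r\Sigma$. So all forests together have weight at most $\exp(4er\Sigma)\le2^{32r\Sigma}$. ∎

Next we construct decompositions. A *scaling* is a vector $y\in(0,1]^V$ that equals $1$ on $X$. For a set $A$ of linearly independent rows of $W$, put

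$$G_A(y)=\sum_{B:\ W_{A,B}\text{ invertible}}y^B,$$

and define

$$\Gamma(y,t)=e^{y(U)}\max_A\frac{t^{|A|}G_A(y)}{y^A}.$$

**Proposition 4.** *For every scaling $y$ we have $2^{\operatorname{cost}_r(W)}\le\Gamma(y,512r)$.*

*Proof.* For $A\subseteq U$, $P\subseteq V$ and $j\ge1$, let

$$c_j(A,P)=\operatorname{rk}W_{A,V\setminus P}+2^jy(P),\qquad\psi_j(A)=\min_Pc_j(A,P).$$

Adding a row to $A$ raises $\psi_j(A)$ by a number in $[0,1]$.

*Step 1: uncrossing.* For $A'\subseteq A$ and any $P,P'$,

$$\operatorname{rk}W_{A,V\setminus(P\cup P')}+\operatorname{rk}W_{A',V\setminus(P\cap P')}\le\operatorname{rk}W_{A,V\setminus P}+\operatorname{rk}W_{A',V\setminus P'}.$$

Indeed, the rank gained by adding the columns $P'\setminus P$ can only decrease when more columns are already present and fewer rows are kept.

We draw two consequences. First let $i\le j$, let $P$ attain $\psi_j(A)$, and let $P'$ attain $\psi_i(A')$. Then $c_i(A,P\cup P')+c_j(A',P\cap P')\le c_j(A,P)+c_i(A',P')$, and so

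$$\psi_i(A)-\psi_i(A')\le\psi_j(A)-\psi_j(A').\tag{3}$$

Second, let $P$ attain $\psi_j(A)$ and let $P'$ be arbitrary. Then

$$c_j(A,P\cup P')+c_{j+1}(A',P\cap P')\le c_j(A,P)+c_{j+1}(A',P')-2^jy(P'\setminus P),$$

and so

$$2^jy(P'\setminus P)\le c_{j+1}(A',P')-\psi_{j+1}(A').\tag{4}$$

*Step 2: levels and pools.* Put $m_v=\lceil\log_2(32r/y_v)\rceil$. Go through the units in order of nonincreasing level. If $A'$ is the set accepted so far, accept $v$ when

$$\psi_{m_v+1}(A'\cup\{v\})=\psi_{m_v+1}(A')+1.$$

Let $A$ be the final set, and let $A_j=A\cap U_j$. By (3), an accepted unit $v$ raises $\psi_j$ by $1$ for every $j>m_v$. Therefore

$$\psi_j(A)=\psi_j(A_j)+|A\setminus A_j|.\tag{5}$$

For large $j$ this says that the rows in $A$ are independent.

For $j\ge1$, let $P_j$ attain $\psi_j(A_j)$. By (4), $y(P_{j+1}\setminus P_j)=0$, so these sets are nested. Each $u\in P_j$ has $2^jy_u\le1$, since otherwise removing $u$ would lower $c_j(A_j,P_j)$. Hence $P_j$ contains no input, and $P_j\subseteq U_{j+1}$.

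*Step 3: the splitting.* For $v\in A$, let the row $E_v$ be zero. Now consider a rejected unit $v$. Put $j=m_v$, let $A'\subseteq A_j$ be the set accepted before $v$, and let $P'$ attain $\psi_{j+1}(A'\cup\{v\})$. Then

$$\psi_{j+1}(A')\le c_{j+1}(A',P')\le c_{j+1}(A'\cup\{v\},P')<\psi_{j+1}(A')+1.$$

The two middle terms differ by an integer, so they are equal. Thus $w_v$ agrees outside $P'$ with a linear combination $w'$ of the rows in $A'$. Moreover, (4) gives $2^jy(P'\setminus P_j)<1$.

Let $E_v$ equal $w_v-w'$ on $P'\setminus P_j$ and vanish elsewhere. Its support contains no input. It satisfies (1), because $2^{-m_u}\le y_u/(32r)$.

The row $L_v=w_v-E_v$ agrees with $w'$ outside $P_{m_v}$, and hence outside $P_i$ for every $i\le m_v$. It follows that $d_i\le\operatorname{rk}W_{A_i,V\setminus P_i}$ for all $i\ge1$. Using (5), the cost of this decomposition is at most

$$y(U)+\sum_{j\ge1}\psi_j(A_j)=y(U)+\sum_{v\in A}m_v-\sum_{j\ge1}\big(|A|-\psi_j(A)\big).\tag{6}$$

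*Step 4: the last sum.* Apply Fact 2 to the columns of $W_{A,V}$. By successive enlargement we find $q^1\le q^2\le\cdots$ in $\mathcal P$ with $q^j\le2^jy$ and $q^j(V)=\psi_j(A)$. The sequence becomes constant at a vector $q$ with $q(V)=|A|$. So $q$ is the mean of the indicator vector of a random basis $B$.

For every real $s$ we have $\sum_{j\ge1}\max(0,1-2^{j-s})\ge s-3$. Hence

$$\sum_{j\ge1}\big(|A|-\psi_j(A)\big)\ge\sum_u\sum_{j\ge1}\max(0,q_u-2^jy_u)\ge\sum_uq_u\log_2\frac{q_u}{y_u}-3|A|.$$

By Fact 1 and Lemma 3, the right side is at least $-\log_2G_A(y)-3|A|$. Insert this into (6) and use $2^{m_v}\le64r/y_v$. ∎

The last proposition says that a good scaling exists when there are few full-rank sets. It is proved in Appendix A.

**Proposition 5.** *If the input columns of $W$ are linearly independent and $t\ge1$, then*

$$\inf_y\Gamma(y,t)\le\Lambda_W(8e^4t).$$

We can now state the main result. From here on, $C=2^{18}$.

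**Theorem 1.** *For every weight matrix $W$ and every $r\ge1$,*

$$\mathcal R_r(W)\;\le\;2^{\operatorname{cost}_r(W)}\;\le\;\Lambda_W(Cr).$$

*If $r\ge3$, then also $\mathcal R_r(W)\ge\Lambda_W(r-2)$.*

*Proof.* All three quantities depend on the input columns only through their span, so we may assume that these columns are independent. Propositions 3, 4 and 5 give the upper bounds, since $8e^4\cdot512<2^{18}$. The lower bound is Proposition 2. ∎

By Lemma 2, for feedforward networks of fixed input dimension and depth and for $r\ge3$, the theorem determines $\mathcal R_r(W)$ up to a constant factor that does not depend on $W$.

In general it gives $2^{\operatorname{cost}_r(W)}\le\mathcal R_{Cr+2}(W)$. So if the weights allow only few regions, even with a constant factor more kinks, then a decomposition into low-rank and sparse parts accounts for this.

## 5 Special classes of models

### Structured layers

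Consider a layered network with matrices $W^{(1)},\dots,W^{(k)}$. Let $T_l$ be the part of $T$ in layer $l$, and put $T_0=X$. Then $T$ is full-rank exactly when every $W^{(l)}_{T_l,T_{l-1}}$ has independent rows.

**Corollary 1.** *Fix $n_0$, $k$ and $r$, and let all layers have width $n$. Suppose that each $W^{(l)}$ with $l\ge2$ is the sum of a matrix of rank at most $\rho\le n_0$ and a matrix with at most $s$ nonzero entries per column, where $1\le s\le n$. Then the number of response regions is*

$$O\big(n^{n_0}(n^\rho s^{n_0-\rho})^{k-1}\big).$$

*For a generic first layer followed by layers $\lambda I+\mu\mathbf 1\mathbf 1^\top$ with $\mu\ne0$, and for $r\ge3$, the maximum is $\Theta(n^{n_0+k-1})$.*

*Proof.* Each $T_l$ has at most $n_0$ elements. Given $T_{l-1}$, at most $n_0s$ rows meet the sparse part in these columns, and $T_l$ contains at most $\rho$ other rows. This gives the upper bound. For the lower bound, take any $T_1$ of size $n_0$, and for each later $T_l$ take a single index outside $T_{l-1}$. ∎

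Here weight sharing brings the maximum down to the order of the original construction of Pascanu et al. (2013).

### Rectifier layers with fixed wiring

Suppose that layer $l$ has $n_l$ rectifiers and computes $z_l=O_l\operatorname{rect}(I_lp_l+b_l)$. The parameters $I_l$, $O_l$ and $b_l$ are free, while $p_l$ is a fixed linear function of $x,z_1,\dots,z_{l-1}$. This covers residual and dense connections, linear bottlenecks and average pooling.

Generic parameters maximize the ranks of all submatrices of $W$ at once. For such parameters, whether $T$ is full-rank depends only on the numbers $j_l=|T_l|$. So there is a set $\mathcal J$, determined by the wiring, with

$$\Lambda(t)=\sum_{j\in\mathcal J}\prod_l\binom{n_l}{j_l}t^{j_l}.$$

**Corollary 2.** *If all $n_l\ge3n_0$, the maximal number of response regions of this rectifier model lies between $\Lambda(1/14)$ and $\Lambda(C)$.*

*Proof.* The upper bound is Theorem 1. For $r=3$, the activation in Proposition 2 is a linear combination of three rectifiers. So the model can realize that construction with widths $n_l'=\lfloor n_l/3\rfloor\ge\max(n_0,n_l/5)$. By Lemma 2 we have $j_l\le n_0$, and hence

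$$\binom{n_l'}{j_l}\ge(n_l'/j_l)^{j_l}\ge(5e)^{-j_l}\binom{n_l}{j_l}.\qquad∎$$

### Inputs with a common output

The construction of Pascanu et al. (2013) rests on sending many inputs to the same output. Theorem 1 determines how far given weights allow this.

Give a feedforward network $n_0$ linear outputs, whose rows are indexed by a set $O$, and let $F:\mathbb R^{n_0}\to\mathbb R^{n_0}$ be the resulting map. Treat the slopes $\theta_v=\phi_v'$ as indeterminates. Then $\det DF$ is a linear combination of monomials $\theta^T$. Let $J(t)$ be the sum of $t^{|T|}$ over the monomials that occur.

Call a solution of $F(x)=a$ *nondegenerate* if no unit is at a kink and $\det DF(x)\ne0$. Let $\mathcal Z_r$ be the maximal number of nondegenerate solutions, over all $a$, all biases and all activations with at most $r$ kinks.

**Theorem 2.** *We have $\mathcal Z_r\le C^{n_0}J(Cr)$. If $r\ge3$, then also $\mathcal Z_r\ge J(r-2)$.*

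*Proof.* By the Schur complement formula, $\det DF$ is the determinant of the matrix with rows $w_o$ for $o\in O$ and $e_v-\theta_vw_v$ for $v\in U$. So the coefficient of $\theta^T$ is $\pm\det W_{O\cup T,X\cup T}$.

For the upper bound, add $N$ new units with weight vector $w_o$ for each $o\in O$. Let them switch at $Nr$ distinct values of $F_o$ very close to $a_o$. Distinct nondegenerate solutions have distinct patterns, and near each of them the new units show $(Nr+1)^{n_0}$ patterns.

A full-rank set of the enlarged network contains at most one copy of each output. Those that contain a copy of every output correspond to the monomials of $\det DF$, each in $N^{n_0}$ ways. Theorem 1 gives

$$\mathcal Z_r\,(Nr)^{n_0}\le(NCr)^{n_0}J(Cr)+O(N^{n_0-1}).$$

Now let $N\to\infty$.

For the lower bound, repeat the proof of Proposition 2 for the sets $T$ with $W_{O\cup T,X\cup T}$ invertible. Take $B=X\cup T$, and add the equations $w_o\cdot h=a_o$ with $a$ generic. The perturbed square systems remain invertible, so their solutions are nondegenerate. ∎

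**Example 2.** For one hidden layer, $F(x)=\sum_vc_v\,\phi_v(w_v\cdot x+b_v)$. By the Cauchy–Binet formula, the monomials are the sets $T$ for which both $(w_v)_{v\in T}$ and $(c_v)_{v\in T}$ are bases of $\mathbb R^{n_0}$.

In particular, consider a system $\sum_j\phi_{ij}(x_j)=a_i$, where $\phi_{ij}$ is a sum of $n_{ij}$ functions with one kink. It has at most $C^{2n_0}\operatorname{per}(n_{ij})$ nondegenerate solutions. This is a piecewise linear counterpart of the multihomogeneous Bézout bound.

### Recurrent networks

Finally let $n_0=0$, so that $W$ is any square matrix. Regular states are then the nondegenerate equilibria of $h=\phi(Wh+b)$, and each pattern belongs to at most one of them. Theorem 1 becomes the following statement.

**Corollary 3.** *The maximal number of nondegenerate equilibria is at most*

$$\sum_{T:\ \det W_{T,T}\ne0}(Cr)^{|T|}.$$

*For $r\ge3$ it is at least the same sum with $r-2$ in place of $Cr$.*

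For matrices of low rank, a polynomial bound follows from hyperplane arrangements (Pals et al., 2024). Corollary 3 needs no assumption on the rank.

## 6 Discussion and conclusions

The number of regions that given weights can support is determined, up to a constant factor per unit in each full-rank set, by which minors of the weight matrix vanish. At this precision, weight sharing, pruning and low-dimensional linear data act in the same way: they remove full-rank sets.

The result has three limits. First, the constant $C$ is large and we have not tried to optimize it. It cannot be smaller than $2$, since a chain of $k$ absolute-value units can have $2^k$ regions while $\Lambda_W(t)=1+t+\dots+t^k$.

Second, the lower bound chooses the biases independently. When the biases are shared as well, we prove only the upper bound.

Third, the lower bound for prescribed weights uses three kinks. No bound of the form $\Lambda_W(c)$ can hold for the rectifier itself. To see this, take one input and positive weights. Every $g_v$ is then convex, so there are at most $2nk+1$ regions, while $\Lambda_W(t)\ge(nt)^k$. A matching formula for rectifiers with prescribed weights would have to take signs into account. We do not know whether freely chosen activations with one or two kinks suffice for a lower bound $\Lambda_W(c)$.

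## Appendix A: Proof of Proposition 5

We use the convention $0^0=1$.

**Lemma 4.** *Let $F=\alpha+as+bz+dsz$ have nonnegative coefficients and be log-concave for $s,z\ge0$. For $f\in[0,1]$ and $\tau>0$,*

$$\inf_{s,z>0}\frac{F(s,z)}{s^{1-f}z^f}\le\Big(\frac{e^3}{f\tau}\Big)^f(a+\tau b),$$

*where the first factor on the right is $1$ if $f=0$.*

*Proof.* For $f=0$, let $s\to\infty$ and $z\to0$. Assume now that $f>0$.

If $\alpha>0$, the Hessian of $\log F$ at the origin is negative semidefinite, which gives $\alpha d\le2ab$. This inequality is trivial if $\alpha=0$, and it is all that we use. We can preserve it while increasing $a$ and $b$ slightly and $\alpha$ by much less. So we may assume that $\alpha,a,b>0$.

Take $s=\alpha/(fa)$ and $z=f\alpha/b$. Then $F\le(\alpha/f)(1+3f+f^2)\le(\alpha/f)e^{3f}$, and hence

$$\frac F{s^{1-f}z^f}\le e^{3f}f^{-2f}a^{1-f}b^f.$$

The weighted inequality of means gives $a^{1-f}(\tau b/f)^f\le a+\tau b$, which completes the proof. ∎

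*Proof of Proposition 5.* For each independent set of rows $A$, the function

$$\gamma_A(y)=y(U)+\log G_A(y)+\sum_{v\in A}\log(t/y_v)$$

is convex in $(\log y_v)_{v\in U}$. By the minimax theorem, there is a random set $A$ with

$$\inf_y\log\Gamma(y,t)=\inf_y\mathbb E\,\gamma_A(y).$$

Let $f_v=\Pr[v\in A]$.

Consider the vectors $w_v$, $v\in U$, together with $e_u$, $u\in V$. Their bases are the families $\{w_v:v\in A\}\cup\{e_u:u\notin B\}$ with $W_{A,B}$ invertible. Define

$$F(z,s)=\sum_{(A,B):\ W_{A,B}\text{ invertible}}z^A\prod_{u\in U\setminus B}(1+s_u).$$

This is the polynomial of Fact 1, with the variables of the $e_u$ set to $1+s_u$ for units and to $1$ for inputs. So $F$ and its derivatives in nonnegative directions are log-concave for $z,s\ge0$.

For $s>0$, put $y_v=1/(1+s_v)$. Then $y^UF(z,s)=\sum_AG_A(y)z^A$. Lemma 3, applied in the variables $z$, gives

$$\exp\mathbb E\,\gamma_A(y)\le F(z,s)\prod_{v\in U}e^{y_v}y_v^{1-f_v}\Big(\frac{f_vt}{z_v}\Big)^{f_v}\le\frac{F(z,s)}{\prod_vs_v^{1-f_v}z_v^{f_v}}\prod_v(ef_vt)^{f_v}.\tag{7}$$

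The second step uses $y_v=(1-y_v)/s_v$ and $e^{y_v}(1-y_v)^{1-f_v}\le e^{f_v}$.

Put $\tau=e^4t$. For one unit $v$ after another, apply $\partial_{s_v}+\tau\partial_{z_v}$ and then set $s_v=z_v=0$. Every intermediate polynomial is log-concave and has degree at most one in each variable. So Lemma 4 applies at each step, with the remaining variables held fixed. Its factors cancel the last product in (7). Hence $\inf_y\Gamma(y,t)$ is at most the constant that remains at the end.

In the term of $F$ indexed by $(A,B)$, the operation at $v$ produces the factor $\tau$ if $v\in A$. It produces $1$ if $v\notin A\cup B$, and $0$ if $v\in B\setminus A$. Only the terms with $B\subseteq X\cup A$ survive, and for these the set $A$ is full-rank. Therefore

$$\inf_y\Gamma(y,t)\le\sum_{A\text{ full-rank}}2^{n_0+|A|}\tau^{|A|}.$$

A set with $|A|>n_0$ contributes at most $(4\tau)^{|A|}$.

If $|A|\le n_0$, then $A$ extends to $n_0$ independent rows of $W_{U,X\cup A}$, because the input columns are independent. These rows form a full-rank set. Each full-rank set of size $n_0$ arises in this way from at most $2^{n_0}$ sets $A$, and each of them contributes at most $(4\tau)^{n_0}$.

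The whole sum is therefore at most $\Lambda_W(8\tau)$. ∎
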